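# The Exact Price of Proportional Acquisition in Active Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Active measurement estimates a total by labeling units in proportion to AI predictions and averaging the resulting unbiased estimates. Under a variance model, its weights are known to be within 9/8 of the best weights. We ask how far the best weights are from the best unbiased procedure of any kind. For a fixed model with known error scales, the worst-case variance ratio after $t$ labels is exactly
$$\rho_t=1+\Big(\sum_{k<t}\frac1k\Big)^2+\sum_{k<t}\frac1{k^2}\ \sim\ \ln^2t .$$
An explicit generalization of the LURE weights attains this bound, while the existing weights have an unbounded ratio. No change of estimator removes more than half of $\rho_t$. A new acquisition distribution reduces the ratio to at most $12e$ for all $t$ simultaneously. We extend both guarantees to models that are retrained during measurement.

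## 1 Introduction

AI predictions can greatly reduce the human effort needed to measure a total over a large dataset. In the active measurement framework of Hamilton et al. [1], each step samples an unlabeled unit in proportion to its predicted count. Every label gives an unbiased estimate, and these estimates are averaged with fixed weights. The budget need not be chosen in advance, and the model can be retrained at any time.

Hamilton et al. prove that their weights are nearly the best possible if the variance of the $\tau$th estimate is proportional to $\tau^{-y}(N-\tau)(N-\tau+1)$, where $N$ is the number of units and $y\in[0,1]$. This compares active measurement with itself. It also models sampling without replacement through the *number* of remaining units, although the sampler is designed to remove the largest ones first.

To see why this matters, suppose a photograph has 49 equally crowded tiles and a nearly empty background. Every prediction is 10% too high or too low at random, and a scientist labels 50 tiles. The best plan labels the 49 crowded tiles and one background tile. Proportional sampling occasionally spends labels on the background too early, and these rare runs dominate its variance. As the background empties, its variance tends to 22.7 times the optimum, even with ideal weights. With the weights of [1], the ratio tends to infinity.

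We show that this example is exactly the worst case, and that the loss can be repaired. The table gives the worst-case ratio to the best unbiased procedure after $t\ge2$ labels, for a fixed model.

| Acquisition | Estimator | Worst-case ratio |
|---|---|---|
| any | equal, SQRT, LURE or COMB weights | $\infty$ (Prop. 2) |
| proportional | our tail weights, or the best fixed weights | exactly $\rho_t$ (Prop. 4) |
| proportional | best unbiased estimator | between $(1+\rho_t)/2$ and $\rho_t$ (Prop. 5) |
| our tilted rule | tail weights | at most $12e$ (Prop. 6) |

The bounds hold for every $t<N$, with no condition on the skew of the population. In §6 we allow retraining. All proofs are in Appendix A.

## 2 Active measurement and the best unbiased procedure

Let $\Omega=\{1,\dots,N\}$ be the units, let $f(s)$ be the unknown measurements, and write $F(S)=\sum_{s\in S}f(s)$. Before step $\tau$, the units $\mathcal D_\tau$ are labeled and $U_\tau=\Omega\setminus\mathcal D_\tau$ remain, with $\mathcal D_1=\emptyset$. The past determines predictions $g_\tau$ and a positive acquisition distribution $q_\tau$ on $U_\tau$. We draw $s_\tau\sim q_\tau$ and form
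$$\hat F_\tau=F(\mathcal D_\tau)+\sum_{s\in U_\tau}g_\tau(s)+\frac{f(s_\tau)-g_\tau(s_\tau)}{q_\tau(s_\tau)},\qquad \hat F_{1:t}=\sum_{\tau=1}^t\bar\alpha_\tau\hat F_\tau , \tag{1}$$
where $\bar\alpha_\tau=\alpha_\tau/\sum_{r\le t}\alpha_r$ are deterministic weights and $t<N$.

When $q_\tau\propto g_\tau$, the prediction terms cancel and (1) is the estimator of [1]. For other $q_\tau$ they act as a control variate, as in [5, 6]. Each $\hat F_\tau$ has mean $F(\Omega)$ given the past, so the estimates are unbiased and uncorrelated.

**Error model.** Each unit has a known error scale, ordered as $\sigma_1\ge\dots\ge\sigma_N>0$. Until §6, the predictions $g_\tau=g$ are fixed and
$$f(s)=g(s)+\varepsilon\sigma_s\xi_s ,$$
where the $\xi_s$ are independent uniform signs. The *risk* of an unbiased procedure is its variance, averaged over the signs and divided by $\varepsilon^2$.

The signs on $U_\tau$ are independent of the past, so $\hat F_\tau$ has risk
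$$V_\tau=\mathbb E[v_\tau],\qquad v_\tau=\sum_{s\in U_\tau}\sigma_s^2\Big(\frac1{q_\tau(s)}-1\Big).$$
The combined estimator has risk $\sum_\tau\bar\alpha_\tau^2V_\tau$. The best weights give $R_{\rm opt}(t)=(\sum_{\tau\le t}1/V_\tau)^{-1}$.

For a set $U$, define
$$P(U)=\Big(\sum_{s\in U}\sigma_s\Big)^2-\sum_{s\in U}\sigma_s^2=\sum_{s\ne s'\in U}\sigma_s\sigma_{s'} .$$
By Cauchy–Schwarz, $v_\tau\ge P(U_\tau)$, with equality for *proportional acquisition*, $q_\tau\propto\sigma$. The case $\sigma=g$ describes relative errors. In that case the rule $q_\tau\propto g$ of [1] is the best possible for each single step.

**Benchmark.** For $0<x<N$, let
$$R^*(x)=\min\Big\{\sum_s\sigma_s^2\Big(\frac1{\pi_s}-1\Big):\ 0<\pi_s\le1,\ \sum_s\pi_s\le x\Big\}.$$
The minimizer is $\pi_s=\min(1,\sigma_s/c)$, with $c$ chosen so that $\sum_s\pi_s=x$. The following is the Godambe–Joshi bound [7]; see [8, 9] for minimax and adaptive versions.

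**Proposition 1 (known).** *Consider any adaptive, randomized procedure that is unbiased for every choice of signs. If it labels unit $s$ with overall probability $\pi_s$, its risk is at least $\sum_s\sigma_s^2(1/\pi_s-1)$. With at most $t$ labels in expectation, its risk is at least $R^*(t)$.*

The Horvitz–Thompson estimator applied to $f-g$ attains $R^*(t)$ with exactly $t$ labels, for example under systematic sampling. So $R^*(t)$ is the risk of the best unbiased procedure.

## 3 Related work

With a fixed model and $q_\tau\propto g$, the estimates $\hat F_\tau$ are those of Des Raj [2]. Farquhar et al. [3] introduced the LURE weights, Owen and Zhou [4] proved the square root rule, and [1] combined the two. Prediction-powered active testing [5] derives proportional acquisition as the optimal *myopic* rule and regards the full optimization as intractable. Pro-active inference [6] compares this rule with independent sampling, up to a remainder that is shown to vanish when every unit holds an $o(1/t)$ share of the total error. We determine the worst-case cost of the myopic rule over all populations.

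The closest result is due to Cohen et al. [10, Appendix B]. They show that proportional sampling without replacement can lose a factor $\Omega(\log t)$ in variance, even with $(\ln t)/2$ extra samples. Our lower bounds use two-level populations like theirs. We raise the factor to $\Omega(\log^2t)$, show that it survives $t^{0.99}$ extra samples, and prove a matching upper bound. For a fixed model, priority sampling [11] is within one label of optimal [12]. Its estimator is not of the form (1), and its unbiasedness relies on priorities that do not depend on the labels.

Our proofs borrow two ideas. The first potential in Prop. 4 comes from Dasgupta's analysis [14] of $k$-means++ [13]; we add a second potential to control pairs of units. Prop. 7 uses rank conditioning [11, 15], and its sampling process resembles that of noisy $k$-means++ [16].

## 4 Weighting schemes

**Weights that ignore the scales.** The SQRT, LURE and COMB weights of [1] are $\sqrt\tau$, $1/((N-\tau)(N-\tau+1))$, and their product. None depends on $\sigma$.

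**Proposition 2.** *Let $2\le t<N$. Fix weights with $\bar\alpha_\tau\neq0$ for some $\tau<t$. For any acquisition rule, the ratio of the risk of $\hat F_{1:t}$ to $R^*(t)$ is unbounded over $\sigma$.*

*If $\sigma_s=s^{-\gamma}$ with $\gamma>1$ and $N\ge2t$, then LURE has risk $\Omega(t^{-2})$ and COMB has risk $\Omega(t^{-3})$, while $R^*(t)=O(t^{1-2\gamma})$.*

**Tail weights.** We propose to weight each step as if the largest units had been labeled first:
$$w_\tau=\frac1{P(\{\tau,\dots,N\})}=\Big[\Big(\sum_{s\ge\tau}\sigma_s\Big)^2-\sum_{s\ge\tau}\sigma_s^2\Big]^{-1}. \tag{2}$$
Computing these weights takes one sort and two cumulative sums. They increase with $\tau$ and do not depend on the budget. When every $\sigma_s=1$, they are exactly the LURE weights.

Since $U_\tau$ has $N-\tau+1$ units, every acquisition rule has $V_\tau\ge1/w_\tau$. The next result shows that the tail weights also limit the precision of all other unbiased procedures.

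**Proposition 3.** *For all $t<N$, we have $1/R^*(t)\le\sum_{\tau\le t}w_\tau$. Consequently, if $V_\tau\le C/w_\tau$ for all $\tau\le t$, the weights $\alpha_\tau=w_\tau$ have risk at most $C\,R^*(t)$.*

It therefore suffices to bound $w_tV_t$.

## 5 Acquisition distributions

**Proportional acquisition.** Let $H_K=\sum_{k\le K}1/k$ and $H_K^{(2)}=\sum_{k\le K}1/k^2$, so that $\rho_t=1+H_{t-1}^2+H_{t-1}^{(2)}$. Our main result is the following.

**Proposition 4.** *Under proportional acquisition, $V_t\le\rho_t/w_t$. Hence the tail weights have risk at most $\rho_tR^*(t)$. No weights have a better guarantee: for every $1\le t<N$,*
$$\sup_\sigma\frac{R_{\rm opt}(t)}{R^*(t)}=\rho_t .$$

For example, $\rho_2=3$, $\rho_3=4.5$, $\rho_{50}\approx22.7$ and $\rho_{200}\approx37.1$.

One might hope to avoid this loss with a better estimator, such as a Rao–Blackwellized one, or with a few more labels. Neither changes its order.

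**Proposition 5.** *Suppose the units are drawn by proportional acquisition.*

*(a) For every $t<N$ and every $C<(1+\rho_t)/2$, there are scales for which every unbiased estimator based on $t$ draws has risk at least $C\,R^*(t)$.*

*(b) For every integer $1\le j<t/3$, there is a population for which every unbiased estimator based on $t+j$ draws has risk at least $\frac1{21}\ln^2\!\big(\frac{t-j}{2j}\big)\,R^*(t)$.*

**Tilted acquisition.** The loss arises because small units are sampled too often while large ones remain. We therefore sharpen the acquisition distribution, which is the opposite of the usual defensive flattening.

Sort the unlabeled scales as $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$, and let $L_i=\sum_{j\ge i}\sigma_{(j)}$. The *tilted* rule selects rank $i$ with probability
$$q(i)=\frac{\sigma_{(i)}}{L_1}\cdot\frac14\sqrt{\frac{L_i}{L_2}}\quad(i\ge2),\qquad q(1)=1-\sum_{i\ge2}q(i). \tag{3}$$
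In other words, we draw a unit proportionally and keep a draw of rank $i\geq2$ with probability $\frac14\sqrt{L_i/L_2}$. In all other cases we label the largest remaining unit.

**Proposition 6.** *(a) Under tilted acquisition, $V_t\le12e/w_t$. Hence the tail weights have risk at most $12e\,R^*(t)$, for every population and every $t<N$.*

*(b) If an acquisition rule does not depend on the budget, no choice of weights in (1) has such a guarantee with a constant below $5/3$.*

Thus a single run, with a single weight sequence, is within a constant factor of optimal after every label. The bound $12e\approx32.6$ is smaller than $\rho_t$ for $t\ge135$.

## 6 Retraining

We now fix an arbitrary $f$ and let $g_\tau$ and $q_\tau$ depend on the labels. We still write $V_\tau=\mathbb E[v_\tau]$.

**Retrained acquisition.** The order $\log^2t$ is stable under any retraining that changes relative sampling probabilities by a bounded factor.

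**Proposition 7.** *Suppose that $q_\tau(s)/q_\tau(s')\le\kappa\,\sigma_s/\sigma_{s'}$ for all $\tau$ and all $s,s'\in U_\tau$. Then*
$$V_t\le2\kappa^3(1+\ln\kappa)^2\,\rho_t/w_t .$$

For the algorithm of [1], take $\sigma=g_1$. The condition then says that $g_\tau/g_1$ varies across units by a factor of at most $\kappa$. Unlike Proposition 3 of [1], it places no bound on the ratio between the largest and smallest counts.

**Improving predictions.** To account for learning, we multiply the tail weights by $\sqrt\tau$, following [1, 4].

**Proposition 8.** *For all $\tau\le t$, suppose that $V_\tau\le C/w_\tau$ and that $|f(s)-g_\tau(s)|\le\varepsilon_\tau\sigma_s$ on $U_\tau$. Suppose the $\varepsilon_\tau$ are constants with $\tau\varepsilon_\tau^2$ non-decreasing. Then the weights $\alpha_\tau=w_\tau\sqrt\tau$ give*
$$\mathrm{Var}[\hat F_{1:t}]\le\tfrac92\,C\,\varepsilon_t^2\,R^*(t).$$

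The learning curve need not be known. It may be any power law $\varepsilon_\tau^2\propto\tau^{-y}$ with $y\in[0,1]$, with or without plateaus.

For comparison, consider an unbiased procedure that is given a model of the final accuracy $\varepsilon_t$ at the start, and no other information. By Prop. 1, its worst-case variance is at least $\varepsilon_t^2R^*(t)$. For bounded $\kappa$, the algorithm of [1] with only its weights changed is within $O(\log^2t)$ of this. Tilted acquisition with retrained predictions is within an absolute constant.

## 7 Conclusions, Limitations, Future Work

We compared active measurement with all unbiased procedures. On skewed data, its weights should reflect the remaining error mass, and the tail weights do this in closed form. The remaining worst-case loss is exactly $\rho_t$. It is caused by proportional acquisition, and a tilt toward large units reduces it to a constant.

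Our results are worst-case guarantees, and we report no experiments. The ratios compare variances at a fixed number of labels and should not be read as ratios of labeling effort. The extremal populations are very skewed. When all scales are equal, proportional acquisition is exactly optimal, and the tilted rule can lose up to a factor of 8. The guarantee for the tilted rule also keeps the scales fixed while the predictions change.

Two constants remain open. The best ratio for an acquisition rule that does not know the budget lies between $5/3$ and $12e$. The best ratio for an arbitrary unbiased estimator under proportional acquisition lies between $(1+\rho_t)/2$ and $\rho_t$.

## A Proofs of the theoretical results

Unless stated otherwise, let $K=t-1$. Call units $1,\dots,K$ *heavy* and the others *light*, and write $P_\star=1/w_t$ for the value of $P$ on the light units.

**Clocks.** Let $E_s$ be independent standard exponentials. Proportional acquisition labels the units in increasing order of the clocks $e_s=E_s/\sigma_s$.

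Let $M\ge M'$ be the two largest of $E_1,\dots,E_K$, with missing values set to zero. Then $M$ is a sum of independent exponentials with means $1,1/2,\dots,1/K$. For $K\ge1$, the gap $M-M'$ is a standard exponential independent of $M'$. Hence
$$\rho_t=1+\mathbb E M^2=1+2\,\mathbb EM+\mathbb E M'^2 . \tag{4}$$

**The two-level population.** This has $K$ units of scale 1 and $m=N-K\ge2$ units of scale $\delta$, where $\delta\to0$. Here $P_\star=m(m-1)\delta^2$, and
$$R^*(t)\le P_\star,\qquad V_\tau\ge1/w_\tau\ge2m\delta\quad(\tau<t). \tag{5}$$
The first bound follows by taking $\pi_s=1$ on heavy units and $\pi_s=1/m$ on light units.

### A.1 Proof of Proposition 1

Write the estimate as $\sum_sg(s)+\varepsilon T$, so that $\mathbb E[T\mid\xi]=\sum_s\sigma_s\xi_s$. The risk is $\mathbb ET^2-\sum_s\sigma_s^2$, which we may assume finite. Let $I_s$ indicate that $s$ is labeled.

Fix the procedure's random seed. If $s$ is not labeled, flipping $\xi_s$ leaves the run unchanged. Therefore $\mathbb E[TI_s\xi_s]=\mathbb E[T\xi_s]=\sigma_s$, and in particular $\pi_s>0$.

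Flipping $\xi_{s'}$ also preserves the event that $s$ and $s'$ are both labeled, with $s$ first. So the variables $I_s\xi_s$ are orthogonal, with squared norms $\pi_s$. Bessel's inequality gives $\mathbb ET^2\ge\sum_s\sigma_s^2/\pi_s$. ∎

### A.2 Proof of Proposition 2

On the two-level population, (5) bounds the ratio below by $\bar\alpha_\tau^2\cdot2m\delta/P_\star$, which tends to infinity.

For the power law, $N\ge2t$ implies that the first $t$ LURE weights are within a factor of 4 of each other. Thus $\bar\alpha_1\ge1/(4t)$ for LURE and $\bar\alpha_1\ge1/(4t^{3/2})$ for COMB. The risk is at least $\bar\alpha_1^2V_1\ge2\bar\alpha_1^2\sigma_1\sigma_2$.

Finally, let $L=\sum_{s>t/2}\sigma_s=O(t^{1-\gamma})$. Taking $\pi_s=1$ for $s\le t/2$ and $\pi_s=\min(1,t\sigma_s/(2L))$ otherwise gives $R^*(t)\le2L^2/t$. ∎

### A.3 Proof of Proposition 3

Let $\pi_s=\min(1,\sigma_s/c)$ be the minimizer at budget $x$, and let $\mu(x)=\sum_s\sigma_s(1-\pi_s)$.

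Consider an interval of budgets on which exactly $k$ units have $\pi_s=1$. Let the other scales have sum $A$ and sum of squares $A_2$. Then $c=A/(x-k)$ and
$$R^*(x)=\frac{A^2}{x-k}-A_2=c\,\mu(x),\qquad \frac{dR^*}{dx}=-c^2 .$$
So $1/R^*$ has derivative $1/\mu^2$. There are finitely many such intervals, and $1/R^*$ is continuous and tends to zero as $x\to0$. Hence
$$\frac1{R^*(t)}=\int_0^t\frac{dx}{\mu(x)^2}.$$

Now let $x=\tau-1+u$ with $0<u<1$. Put $L=\sum_{s\ge\tau}\sigma_s$, $Q=\sum_{s\ge\tau}\sigma_s^2$ and $d=\sum_{s<\tau}(1-\pi_s)$. Since $x<\tau$, no unit $s\ge\tau$ has $\pi_s=1$, so these units have $\pi_s=(u+d)\sigma_s/L$. Using $Q\le\sigma_\tau L$,
$$\mu(x)\ \ge\ d\,\sigma_\tau+L-(u+d)\frac QL\ \ge\ L-u\frac QL .$$
Therefore
$$\int_{\tau-1}^\tau\frac{dx}{\mu(x)^2}\le\int_0^1\frac{du}{(L-uQ/L)^2}=\frac1{L^2-Q}=w_\tau .$$
Summing over $\tau$ proves the first claim. For the second, the risk is
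$$\frac{\sum_\tau w_\tau^2V_\tau}{(\sum_\tau w_\tau)^2}\le \frac{C}{\sum_\tau w_\tau}\le C\,R^*(t).\qquad∎$$

### A.4 Proof of Proposition 4

The case $t=1$ holds because $V_1=P(\Omega)=R^*(1)$. Let $t\ge2$.

**Upper bound.** Consider the moment when $k$ of the first $K$ draws remain. Define:

- $z$, the number of light units drawn so far;
- $h=k+z$, the number of unlabeled heavy units;
- $a$, their mean scale (zero if $h=0$);
- $b$, the mean of $\sigma_s\sigma_{s'}$ over distinct pairs of them (zero if $h\le1$), so that $b\le a^2$;
- $\ell$, the total scale of the unlabeled light units.

We track the potentials
$$X=z\,a\,\ell,\qquad Y=z(z-1)\,b .$$
Both start at zero. When $k=0$ we have $h=z$, so splitting pairs by type gives
$$P(U_t)\le P_\star+2X+Y. \tag{6}$$

Let $k\ge1$, and first condition on the next draw being heavy. Then $z$ and $\ell$ do not change. If $z\ge1$ then $h\ge2$, and deleting a uniformly chosen heavy unit would preserve $a$ in expectation. Deleting a larger unit leaves a smaller mean, and the actual draw favors larger units. By Chebyshev's sum inequality, $a$ does not increase in expectation. The same argument applies to $b$ when $z\ge2$, since then $h\ge3$. In the remaining cases the potential stays zero. So heavy draws increase neither potential in expectation.

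A light unit $s$ is drawn with probability at most $\sigma_s/(ha)$. This increases $X$ by at most $a(\ell-\sigma_s)$, and increases $Y$ by $2zb\le2za^2$. Summing over the unlabeled light units gives
$$\mathbb E[\Delta X\mid\text{past}]\le\frac{P_\star}h\le\frac{P_\star}k,\qquad \mathbb E[\Delta Y\mid\text{past}]\le\frac{2X}h\le\frac{2X}{k+1}.$$
The last inequality holds because $X>0$ implies $z\ge1$.

Thus $\mathbb EX\le P_\star(H_K-H_k)$ when $k$ draws remain. At the end, $\mathbb EX\le P_\star H_K$ and
$$\mathbb EY\le2P_\star\sum_{k=1}^K\frac{H_K-H_k}{k+1}=2P_\star\sum_{2\le i\le j\le K}\frac1{ij}=P_\star\big[(H_K-1)^2+H_K^{(2)}-1\big].$$
Substituting in (6) gives $V_t=\mathbb EP(U_t)\le(1+H_K^2+H_K^{(2)})P_\star=\rho_t/w_t$. Since $\rho_\tau$ increases with $\tau$, Prop. 3 bounds the risk of the tail weights by $\rho_tR^*(t)$.

**Lower bound.** Take the two-level population. Let $T$ be $M$ or $M'$, and let $j\in\{1,2\}$. By dominated convergence,
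$$\Pr(\text{at least }j\text{ light clocks precede }T)=\binom mj\delta^j\,\mathbb ET^j+o(\delta^j). \tag{7}$$

After $K$ draws, $z\ge1$ exactly when at least one light clock precedes $M$. Likewise, $z\ge2$ exactly when at least two precede $M'$. The value of $P(U_t)$ is $P_\star$ if $z=0$, at least $2(m-1)\delta$ if $z=1$, and at least 2 if $z\ge2$. By (7) and (4),
$$V_t\ge P_\star\big(1+2\,\mathbb EM+\mathbb EM'^2-o(1)\big)=(\rho_t-o(1))P_\star .$$

By (5), $\sum_{\tau<t}1/V_\tau=O(1/\delta)=o(1/P_\star)$. Hence $R_{\rm opt}(t)\ge(\rho_t-o(1))P_\star\ge(\rho_t-o(1))R^*(t)$. ∎

### A.5 Proof of Proposition 5

In both parts the heavy units have scale 1. Since $1/\pi-1\ge1-\pi$, they contribute at least the expected number of missed heavy units to the bound in Prop. 1.

**(a)** Take the two-level population. Each light unit has $\pi_s\to1/m$, so the light units contribute $(1+o(1))P_\star$.

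A heavy unit is missed in $K+1$ draws exactly when at least two light clocks precede $M$. By (7), this has probability $(\frac12\mathbb EM^2+o(1))P_\star$. By (4) and (5), the ratio is at least $(1+\rho_t)/2-o(1)$.

**(b)** Now take $K=t-j$ heavy units and let $\theta=\ln(K/(2j))>0$. Add $m$ light units of scale $\delta$, where $m(1-e^{-\delta\theta})=4j$. Labeling all heavy units and $j$ random light units shows that
$$R^*(t)\le\frac{(m\delta)^2}j\ \longrightarrow\ \frac{16j}{\theta^2}\qquad(m\to\infty).$$

Let $B$ count the heavy clocks after $\theta$, and let $Z$ count the light clocks before $\theta$. These are independent binomials with means $2j$ and $4j$.

If all $K+2j$ draws occur before $\theta$, at least $B$ heavy units are missed. Otherwise at least $Z$ light units are drawn, and at least $Z-2j$ heavy units are missed. The risk is therefore at least
$$\mathbb E\min(B,Z-2j)=2j-\tfrac12\mathbb E|B-Z+2j|\ge2j-\tfrac12\sqrt{6j}\ge0.77j .$$
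Since $0.77/16>1/21$, the claim holds for large $m$. ∎

### A.6 Proof of Proposition 6

**(a) The cost of one step.** Let $Q=\sum_i\sigma_{(i)}^2$. We have $q(1)\ge\sigma_{(1)}/L_1$ and $\sigma_{(i)}/\sqrt{L_i}\le2(\sqrt{L_i}-\sqrt{L_{i+1}})$. Hence
$$v_t\le\sigma_{(1)}L_1+8L_1L_2-Q=P(U_t)+7L_1L_2\le8P(U_t), \tag{8}$$
where the last step uses $P(U_t)\ge L_1^2-\sigma_{(1)}L_1=L_1L_2$.

**The remaining set.** When $k$ of the first $K$ draws remain, let $\Phi$ be the value of $P$ on the unlabeled units of rank greater than $k$. It starts at $P_\star$ and ends at $P(U_t)$. For $k\ge1$, put
$$y=\frac{L_{k+1}}{L_2}\le1,\qquad \eta=\frac{\sigma_{(k)}\sqrt y}{2L_1}.$$

A draw of rank at most $k$ leaves $\Phi$ unchanged. A draw of rank $i>k$ has probability at most $\sigma_{(i)}\sqrt y/(4L_1)$. It replaces $\sigma_{(i)}$ by $\sigma_{(k)}$ in $\Phi$, which increases $\Phi$ by at most $2\sigma_{(k)}(L_{k+1}-\sigma_{(i)})$. Since $\sum_{i>k}\sigma_{(i)}(L_{k+1}-\sigma_{(i)})=\Phi$, the next value $\Phi'$ satisfies
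$$\mathbb E[\Phi'\mid\text{past}]\le(1+\eta)\Phi. \tag{9}$$

We bound the product of the factors $1+\eta$ on every path. For $k\ge2$, the value of $y$ after drawing rank $i$ is
$$y'=\begin{cases}L_{k+1}/(L_2-\sigma_{(2)}),&i=1,\\ L_{k+1}/(L_2-\sigma_{(i)}),&2\le i\le k,\\ (L_{k+1}+\sigma_{(k)}-\sigma_{(i)})/(L_2-\sigma_{(i)}),&i>k.\end{cases}$$
In each case $y'\ge L_{k+1}/(L_2-\sigma_{(k)})$. For the third case, note that this fraction is at most 1, and that $y'$ adds the same nonnegative amount to its numerator and denominator. Thus
$$\sqrt{y'}\ge\sqrt y\,\Big(1+\frac{\sigma_{(k)}}{2L_2}\Big)\ge\sqrt y+\eta .$$

The values of $\eta$ for $k\ge2$ therefore sum to at most 1. For $k=1$ we have $\eta\le1/2$. So $\prod(1+\eta)\le3e/2$ on every path.

By (9), $\Phi$ divided by the running product is a supermartingale, which gives $\mathbb EP(U_t)\le\frac{3e}2P_\star$. With (8), we get $V_t\le12e/w_t$, and Prop. 3 applies.

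**(b)** Take scales $(1,\delta,\delta)$ with $\delta\to0$. Then $R^*(1)=4\delta+2\delta^2$ and $R^*(2)\le2\delta^2$. Let $p$ be the probability that the first draw has scale $\delta$. We have
$$V_1\ge p+\frac{4\delta^2}p-2\delta^2,\qquad V_2\ge\mathbb EP(U_2)=2\delta^2+2p\delta(1-\delta).$$

If $p\le2\delta/3$, then $V_1\ge20\delta/3-2\delta^2$, and the ratio at $t=1$ is at least $5/3-o(1)$.

Otherwise $V_2\ge(10/3-o(1))\delta^2$. Since $V_1\ge4\delta$, the same bound holds for $R_{\rm opt}(2)$, and the ratio at $t=2$ is at least $5/3-o(1)$. ∎

### A.7 Proof of Proposition 7

First,
$$v_t=\sum_{s\ne s'\in U_t}\sigma_s^2\,\frac{q_t(s')}{q_t(s)}\le\kappa P(U_t),$$
so it remains to bound $\mathbb EP(U_t)$.

Write $q_\tau(s)\propto\lambda_\tau(s)\sigma_s$ with $\lambda_\tau(s)\in[1,\kappa]$. During step $\tau$, let each unlabeled unit accumulate hazard at rate $\lambda_\tau(s)\sigma_s$, and label it when its total reaches $E_s$. After step $t$, use $\lambda=1$. By memorylessness, this reproduces the sampling process. Whatever the retraining does, the labeling times satisfy
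$$e_s/\kappa\le T_s\le e_s. \tag{10}$$

Let $\Theta$ be the time of the $t$th label. A heavy unit $s\in U_t$ has $e_s\ge T_s\ge\Theta$, so $\sigma_s\le M/\Theta$.

For a light unit $l$, let $J_l$ indicate that it is among the first $K$ labels. The number of heavy units in $U_t$ is $\sum_lJ_l$. Summing over ordered pairs of distinct light units,
$$P(U_t)\le P_\star+\sum_{l\ne l'}\Big[2\sigma_{l'}\frac{M}{\Theta}J_l+\frac{M^2}{\Theta^2}J_lJ_{l'}\Big]. \tag{11}$$

Fix a set $S$ of $j\in\{1,2\}$ light units. We may assume $j\le K$, since otherwise $\prod_{l\in S}J_l=0$. Let $c$ be the $(t-j)$th smallest $e_s$ outside $S$, and let $x=\max_{l\in S}e_l/\kappa$.

If $J_l=1$ for all $l\in S$, then $\Theta$ is the $(t-j)$th smallest $T_s$ outside $S$. In that case (10) gives
$$\max(x,c/\kappa)\le\Theta\le c .$$
The variable $x$ is independent of $(M,c)$, and its density at $u$ is at most $ju^{j-1}\kappa^j\prod_{l\in S}\sigma_l$. Also,
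$$\int_0^c\frac{ju^{j-1}\,du}{\max(u,c/\kappa)^j}=1+j\ln\kappa\le(1+\ln\kappa)^j .$$
Writing $\bar\kappa=\kappa(1+\ln\kappa)$, we obtain
$$\mathbb E\Big[\frac{M^j}{\Theta^j}\prod_{l\in S}J_l\Big]\le\bar\kappa^j\,\mathbb E[M^j]\prod_{l\in S}\sigma_l .$$
Substituting in (11) and using (4),
$$\mathbb EP(U_t)\le P_\star\,\mathbb E(1+\bar\kappa M)^2\le2\bar\kappa^2\rho_tP_\star .\qquad∎$$

### A.8 Proof of Proposition 8

Let $r_s=(f(s)-g_\tau(s))/q_\tau(s)$. Given the past, the variance of $\hat F_\tau$ is
$$\sum_{s<s'}q_\tau(s)q_\tau(s')(r_s-r_{s'})^2\le2\sum_sq_\tau(s)(1-q_\tau(s))\,r_s^2\le2\varepsilon_\tau^2v_\tau .$$

Put $W=\sum_{\tau\le t}w_\tau$. Then
$$\sum_{\tau\le t}\alpha_\tau^2\,\mathrm{Var}[\hat F_\tau]\le2C\sum_{\tau\le t}\tau\varepsilon_\tau^2w_\tau\le2C\,t\varepsilon_t^2\,W .$$

Both $w_\tau$ and $\sqrt\tau$ increase, so Chebyshev's sum inequality gives
$$\sum_{\tau\le t}\alpha_\tau\ge\frac Wt\sum_{\tau\le t}\sqrt\tau\ge\tfrac23\sqrt t\,W .$$

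Since the estimates are uncorrelated, $\mathrm{Var}[\hat F_{1:t}]\le\frac92C\varepsilon_t^2/W$. Finally, $1/W\le R^*(t)$ by Prop. 3. ∎
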